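# Exact Universal Representations for Lossy Compression from Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen et al. [1] asked how much rate one shared encoder needs to replace the encoders trained along a distortion-classification tradeoff. We study this question for arbitrary sources and losses. We require the shared encoder to reproduce the optimal test channels exactly, so that distortion, perceptual quality and accuracy on every label are unchanged. The channels are the Gibbs channels that arise when rate is traded against a combination of losses of bounded total weight and an arbitrary penalty on the output distribution. We prove that the least mutual-information rate equals, up to an absolute constant factor, the least rate needed to reproduce binary logistic labels that compare two reconstructions under one loss. The constant is independent of the source, the alphabets, the losses and their number. Multiplying the weights by $t\ge1$ multiplies the rate by $O(t^2)$, and this order is optimal. For squared error with reconstructions in a ball, an explicit additive-noise encoder is within 2.7 bits per dimension of the optimum for every finite-variance source.

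## I. Introduction

Rate-distortion theory prescribes an optimal test channel for one fidelity criterion [2]. Learned compression adds further objectives, notably perceptual quality [3] and classification accuracy [4], [5]. Each weighting of these objectives has its own optimal channel, and so appears to need its own encoder.

Zhang et al. [6] proposed keeping one encoder and changing only the decoder, and Nguyen et al. [1] brought this idea to rate-distortion-classification (RDC) theory. Both papers obtain zero rate penalty for a scalar Gaussian source. For general sources they study what a given representation achieves, and leave the necessary rate undetermined. Later work gives bounds for Bernoulli sources [7] and shows that penalty-free representations need not exist for Gaussian vectors under a perception constraint [8]. Hu et al. [9] determine the worst-case description length for approximately predicting a class of binary functions.

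This leaves the general problem open: given a source and a family of losses, what does it cost to serve all of their tradeoffs with one encoder?

We answer it up to an absolute constant, under the requirement that the optimal channels be reproduced exactly. Theorem 1 reduces the problem to binary classification. Suppose that an encoder can reproduce the logistic comparison of two reconstructions under each loss separately. Then a constant expected number of independent copies of it reproduces every optimal channel, for every convex combination of the losses and every perception penalty. This holds for each source individually. Theorem 2 evaluates the rate for squared error with bounded reconstructions, and Theorem 3 adds arbitrary discrete labels with bounded cross-entropy.

Exact reproduction is Blackwell's order on channels [10], and the least information of a common upper bound in this order is Kolchinsky's union information [11]. The closest work on exact simulation concerns Bernoulli factories [12], [13]. In particular, Dughmi et al. [14] sample exactly from exponential weights using adaptively chosen coin flips. Our encoder must stop before the task is known, so their method is not available. We borrow jackknife bias correction [15] and randomized telescoping [16]. The link between smoothness and exact simulation goes back to [13]. Theorem 2 uses an isotropic form of the Laplace deconvolution of Lou, Bresler and Pananjady [17].

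## II. Rate-Distortion-Classification Codecs

Let $X\sim p_X$ take values in $\mathcal X$, and let the reconstruction $\hat X$ take values in $\mathcal Y$. Both spaces are standard Borel. Encoders observe $X$ but not its labels. Logarithms are natural, and $\sigma(u)=1/(1+e^{-u})$.

**Losses.** A loss is a measurable function $\ell:\mathcal X\times\mathcal Y\to\mathbb R$. Examples are a distortion measure and the cross-entropy of a classifier $c$ for a label $S$,
$$\ell_c(x,y)=-\sum_s p(s|x)\log c(s|y).$$

**Optimal codecs.** A task-specific codec minimizes
$$I(X;\hat X)+\mathbb E\,\ell(X,\hat X)+\Psi(p_{\hat X}),\qquad \ell=\sum_k\lambda_k\ell_k, \tag{1}$$
where $\Psi$ is any perception penalty or constraint. A minimizer with finite objective is also optimal among couplings with the same marginals. Suppose that $\ell$ is bounded below and integrable under $p_X\otimes p_{\hat X}$. By the structure theorem for entropic optimal transport [18], [19], the minimizer then has, for almost every $x$, the Gibbs form
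$$\pi_x(dy)=\frac{e^{-\ell(x,y)}q(dy)}{\int e^{-\ell(x,y')}q(dy')} \tag{2}$$
for a nonzero $\sigma$-finite measure $q$. We regard (2) as defined wherever its denominator is finite.

**Conditional entropy.** The criterion $H(S|\hat X)$ of [1], [5] is the minimum over $c$ of the expected cross-entropy. A codec that is optimal for it therefore also minimizes (1) with the fixed classifier $c=p_{S|\hat X}$. If $p(s|x)$ is bounded away from zero, this $\ell_c$ is bounded and the preceding paragraph applies.

**Definition 1.** For a family $\mathcal F$ of losses and $t>0$, let $\mathcal G_t(\mathcal F)$ be the set of channels (2) with arbitrary $q$, where $\ell=\sum_k\lambda_k\ell_k$ is a finite sum with $\ell_k\in\mathcal F$ and $\sum_k|\lambda_k|\le t$.

## III. Universal Representations

### A. Definitions

An encoder is a kernel $P_x=p_{Z|X=x}$ whose laws have densities with respect to a common probability measure.

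**Definition 2.** An encoder *reproduces* a channel $\pi$ if one decoder, applied to $Z\sim P_x$, has output law $\pi_x$ for every $x$ at which $\pi$ is defined. The *exact universal rate* is
$$R_t(\mathcal F)=\inf\{I(X;Z):\ Z\text{ reproduces every channel in }\mathcal G_t(\mathcal F)\}.$$

Reproduction preserves the joint law of $(S,X,\hat X)$ for every label $S$, including labels not used in training. Conversely, on finite alphabets and for a source of full support, an encoder that matches a codec in every decision problem about $X$ must reproduce it [10]. With common randomness, an encoder of rate $R$ bits can be implemented exactly with expected length at most $R+\log_2(R+1)+5$ [20].

The rate $R(\Theta)$ of [1] asks only that prescribed distortion-classification pairs be attained. It is therefore at most $R_t(\mathcal F)$ when $\Theta$ consists of the operating points of $\mathcal G_t(\mathcal F)$. The lower bound in Theorem 1 concerns exact reproduction only.

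**Definition 3.** Fix $y_0\in\mathcal Y$. The *comparisons* of $\mathcal F$ are the binary labels
$$\Pr(S=1\mid X=x)=\sigma\big(\ell(x,y_0)-\ell(x,y)-b\big),\qquad \ell\in\mathcal F,\ y\in\mathcal Y,\ b\in\mathbb R. \tag{3}$$
Let $R_{\rm cmp}(\mathcal F)$ be the infimum of $I(X;Z)$ over encoders that reproduce each comparison.

Each comparison involves one loss and has its own decoder. For squared error, the comparisons are logistic regression labels.

For a random integer $N$ independent of everything else, write $Z^N=(N,Z_1,\dots,Z_N)$, where the $Z_i$ are conditionally independent copies of $Z$ given $X$. Then $I(X;Z^N)\le \mathbb E[N]\,I(X;Z)$.

### B. Main Results

**Theorem 1.** There are an absolute constant $C_0$ and, for each $t\ge1$, a random integer $N_t$ with $\mathbb EN_t\le C_0t^2$, whose law depends only on $t$, with the following property. If $Z$ reproduces the comparisons of $\mathcal F$, then $Z^{N_t}$ reproduces every channel in $\mathcal G_t(\mathcal F)$. Consequently, for every source and every family of losses,
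$$R_{\rm cmp}(\mathcal F)\le R_1(\mathcal F)\le C_0R_{\rm cmp}(\mathcal F),\qquad R_t(\mathcal F)\le C_0t^2R_{\rm cmp}(\mathcal F). \tag{4}$$

*Proof.* See Appendix A.

Applied to $t\mathcal F$, the theorem determines $R_t(\mathcal F)$ within the factor $C_0$ for every $t>0$. Thus mixing losses, enlarging the codebook and changing the perception penalty together cost only a constant factor over the comparisons. The losses may be unbounded, and the codebook may be infinite.

The difficulty is that a few copies of $Z$ must be reused in all comparisons, whose errors may depend on one another arbitrarily. The proof first builds an approximate codec from majority votes. Its multiplicative error turns out to be a smooth function of the law of $Z$, with derivative bounds independent of the alphabets. A bounded unbiased estimator then removes this error exactly.

Next let $\mathcal X=\mathbb R^d$, let $\mathcal Y$ be the closed unit ball, and let $X$ have finite covariance $\Sigma$. Put
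$$\Delta(x,y)=\tfrac12\|x-y\|^2,\qquad J(s)=I(X;\sqrt s\,X+G),\qquad G\sim\mathcal N(0,I_d).$$
A *ridge loss* has the form $a(x)+\psi_y(\langle w_y,x\rangle)$, where $\|w_y\|\le1$, $\psi_y\in C^4$ and $|\psi_y^{(j)}|\le1$ for $1\le j\le4$. The loss $\Delta$ is one. So is $\ell_c$ for a logistic label with weight vector in the unit ball and a classifier with logits in $[-1,1]$.

**Theorem 2.** In this setting, let $t\ge1$ and let $\mathcal F$ be a family of ridge losses containing $\Delta$. Let $T\sim\mathrm{Gamma}(2,1)$ be independent of $(X,G)$. Then
$$Z=X+\sqrt{T/(20t^2)}\;G \tag{5}$$
reproduces every channel in $\mathcal G_t(\mathcal F)$, has rate at most $J(20t^2)$, and
$$J(t^2)-\tfrac d2\log2\le R_t(\mathcal F)\le J(20t^2)\le J(t^2)+\tfrac d2\log20. \tag{6}$$
If $X$ is Gaussian, then
$$\tfrac12\log\det(I+t^2\Sigma)\le R_t(\mathcal F)\le\tfrac12\log\det(I+20t^2\Sigma). \tag{7}$$
Both lower bounds hold even if each decoder need only match the output distribution of its codec without increasing the mean squared error.

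*Proof.* See Appendix B.

The encoder (5) depends on neither the source nor the losses. Labels of any other form can be added through Theorem 1.

**Theorem 3.** In the setting of Theorem 2, let $S$ be any label with a countable alphabet, and let $B\ge1$. One encoder with
$$I(X;Z)\le C_1\big[J(t^2)+B^2I(X;S)\big] \tag{8}$$
reproduces every channel (2) with $\ell=\lambda_d\Delta+\lambda_c\ell_c$, where $0\le\lambda_d\le t$ and $0\le-\lambda_c\log c(s|y)\le B$ for all $s,y$. Here $C_1$ is an absolute constant.

*Proof.* See Appendix C.

Since $J(t^2)\le t^2\operatorname{tr}(\Sigma)/2$, this rate has no explicit dependence on the dimension. It covers all such classifiers and all perception penalties at once.

## IV. Gaussian Source

The exponent in Theorem 1 cannot be lowered. Take $X\sim\mathcal N(0,I_d/d)$ with $d\ge t^2$, and $\mathcal F=\{\Delta\}$. By (7),
$$R_{\rm cmp}(\mathcal F)\le R_1(\mathcal F)\le10,\qquad R_t(\mathcal F)\ge t^2/3.$$

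The same source shows that the rate penalty can be large. Let $X'$ be an independent copy of $X$. For any channel in $\mathcal G_t(\mathcal F)$, with weight $\lambda$, convexity of relative entropy gives
$$I(X;\hat X)\le\mathbb E\,D_{\rm KL}(\pi_X\|\pi_{X'})=\lambda\,\mathbb E\langle X,\hat X\rangle\le t.$$
Each codec therefore needs at most $t$ nats, while a shared encoder needs at least $t^2/3$.

## V. Conclusion

For every source and family of losses, exactly reproducing all optimal tradeoff channels of bounded weight costs the same, up to an absolute constant, as reproducing binary comparisons at that weight. For squared error with bounded reconstructions, additive noise attains this rate within a constant per dimension. The constant in Theorem 1 is large and has not been optimized, and we make no claim that its decoders are computationally efficient.

## Appendix

### A. Proof of Theorem 1

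A nonconstant comparison is a channel (2) with $q$ supported on $\{y_0,y\}$. This gives the first inequality in (4). The others follow from the statement about $Z^{N_t}$, which we now prove. The letter $C$ denotes absolute constants.

#### 1) Reduction to $t=1$ and finite alphabets

The first lemma is standard [21].

**Lemma 1.** Suppose that for every finite set $\mathcal X_0$ of inputs and every $\epsilon>0$, some decoder has output law within total variation $\epsilon$ of $\pi_x$ for all $x\in\mathcal X_0$. Then the encoder reproduces $\pi$.

*Proof.* Identify $\mathcal Y$ with a Borel subset of $[0,1]$, and let $Q$ dominate the $P_x$. Decoders into $[0,1]$ form a weak-star compact subset of the dual of $L^1(Q;C[0,1])$. For each $x$, the output law depends weakly continuously on the decoder. Any cluster point of the net of decoders indexed by $(\mathcal X_0,\epsilon)$ therefore reproduces $\pi$. ∎

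In particular, mixtures of reproducible binary channels are reproducible.

**Lemma 2.** For each integer $t\ge1$ there is a random integer $N'$ with $\mathbb EN'\le13t^2$ such that, if $Z$ reproduces $\sigma(f(x)-b)$ for all $b$, then $Z^{N'}$ reproduces $\sigma(tf(x)-b)$ for all $b$.

*Proof.* Let $M_n$ be the median of $2n-1$ independent standard logistic variables. Since $\sigma(M_n)\sim\mathrm{Beta}(n,n)$, the characteristic function of $M_n$ is
$$\varphi_n(\omega)=\frac{|\Gamma(n+i\omega)|^2}{\Gamma(n)^2}=\prod_{k\ge n}(1+\omega^2/k^2)^{-1}.$$
For an integer $s\ge1$ put $a_n(s)=\prod_{k>n}(1-s^2/k^2)$, which vanishes for $n<s$. The identity
$$a_n(s)\varphi_{n+1}-a_{n-1}(s)\varphi_n=(s^2+\omega^2)\,a_n(s)\varphi_n/n^2$$
telescopes to $\sum_{n\ge1}a_n(s)\varphi_n/n^2=1/(s^2+\omega^2)$. Hence the numbers
$$v_n=\frac{4t^2}{3n^2}\big(a_n(t)-a_n(2t)\big)\ge0$$
satisfy
$$\sum_nv_n\varphi_n(t\omega)=(1+\omega^2)^{-1}(1+\omega^2/4)^{-1}=\varphi_1(\omega)/\varphi_3(\omega).$$
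Taking $\omega=0$ shows that they sum to one. If $\nu\sim(v_n)$ and $M_3'$ is an independent copy of $M_3$, then $tM_\nu+M_3'$ is standard logistic.

Take $N'=2\nu-1$. The decoder draws $M_3'$, runs the comparison with threshold $(b+M_3')/t$ on each copy, and outputs the majority. It outputs 1 with probability
$$\Pr(tM_\nu+M_3'<tf(x)-b)=\sigma(tf(x)-b).$$
Finally, $1-a_n(2t)\le4t^2/n$, so
$$\mathbb E\nu\le t^2+\sum_{n>t^2}\frac{16t^4}{3n^2}\le\frac{19}3t^2.\qquad∎$$

Round $t$ up to an integer. Since $\mathcal G_t(\mathcal F)=\mathcal G_1(t\mathcal F)$, the case $t=1$ applied to the encoder $Z^{N'}$ gives the general case. Here $N_t$ is the total number of copies, and the decoder draws their division into blocks conditionally on $N_t$.

So let $t=1$. It suffices to treat finite $\mathcal X,\mathcal Y,\mathcal Z$, with a law of $N_1$ that does not depend on them. Indeed, Lemma 1 allows us to take $\mathcal X$ finite and to tolerate arbitrarily small errors. The other two alphabets are handled as follows.

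*The alphabet $\mathcal Y$.* Partition it into countably many cells on which each $\ell(x,\cdot)$ varies by at most $\epsilon$. Keep finitely many cells of positive $q$-measure that carry all but $\epsilon$ of each $\pi_x$, and choose a point in each. Sample the Gibbs channel on these points with weights $q(\text{cell})$, and then sample $q$ conditioned on the chosen cell. The result is within $O(\epsilon)$ of $\pi_x$.

*The alphabet $\mathcal Z$.* Let $Q$ be the average of the $P_x$, so that the vector $l(z)=(dP_x/dQ(z))_x$ is bounded. Round its coordinates randomly and without bias to neighboring multiples of $\epsilon$, obtaining a finite-valued vector $W$. Let $\tilde Q$ be the law of $(Z,W)$ when $Z\sim Q$.

Under the probability measure $w_x\tilde Q(dz,dw)$, the variable $Z$ has law $P_x$, and its conditional law given $W$ does not depend on $x$. The $W$-marginals thus define a finite encoder that reproduces $Z$, and hence all comparisons. Rounding a true sample $Z\sim P_x$ gives the law $l_x\tilde Q$, which is within $\epsilon$ of $w_x\tilde Q$. A decoder for $W^{N_1}$ therefore works for $Z^{N_1}$ with error at most $\epsilon\,\mathbb EN_1$.

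From now on all alphabets are finite, $q>0$, and each $z$ has positive probability under some $P_x$. Write
$$\pi_x(y)\propto q(y)e^{h_x(y)},\qquad h_x(y)=\sum_k\lambda_kf_{k,y}(x),\qquad f_{k,y}(x)=\ell_k(x,y_0)-\ell_k(x,y),$$
where $\sum_k|\lambda_k|\le1$. The symbol $\mathbb E_x$ denotes expectation over independent samples from $P_x$.

#### 2) Smooth functions of the law of $Z$

For smooth $F:\mathbb R^{\mathcal Z}\to\mathbb R$, let $\|F\|$ be the largest absolute value, on the probability simplex, of a partial derivative of order $0,\dots,4$. For $f:\mathcal X\to\mathbb R$ put
$$\|f\|_*=\inf\{\|F\|:\ F(P_x)=f(x)\text{ for all }x\}.$$
This is a norm on the subspace where it is finite. The product and chain rules give $\|fg\|_*\le16\|f\|_*\|g\|_*$, and they bound $\|\psi\circ f\|_*$ in terms of $\|f\|_*$ for each fixed smooth $\psi$. These bounds do not depend on $|\mathcal Z|$.

**Lemma 3.** For each integer $n_0\ge1$ there is a random integer $N$ with $\mathbb EN\le8n_0$ and the following property. For every smooth $F$, some statistic $\hat F$ of $N$ and $N$ independent samples from $\mu$ has mean $F(\mu)$ for every distribution $\mu$. Every value of $\hat F$ is within $C\|F\|/n_0$ of a value of $F$ on the simplex.

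*Proof.* Define
$$\mathcal AF(\mu)=\tfrac12\sum_z\mu_z\partial_z^2F-\tfrac12\sum_{z,z'}\mu_z\mu_{z'}\partial_z\partial_{z'}F.$$
Its partial derivatives up to order two are $O(\|F\|)$ on the simplex. Let $\hat\mu_n$ be the empirical law of the first $n$ samples, and put
$$T_n=(F-c_n\mathcal AF)(\hat\mu_n),\qquad c_n=\sum_{k\ge n}k^{-2}\le2/n.$$
Let $\bar T_n$ be the average of $T_n$ over the $n+1$ ways of deleting one of $n+1$ samples. Deleting $z_i$ changes $\hat\mu_{n+1}$ by $(\hat\mu_{n+1}-\delta_{z_i})/n$. These increments average to zero and have $\ell_1$ norm at most $2/n$. Taylor's formula therefore gives, for every sample,
$$\bar T_n=\big(F+n^{-2}\mathcal AF-c_n\mathcal AF\big)(\hat\mu_{n+1})+O(\|F\|n^{-3})=T_{n+1}+O(\|F\|n^{-3}).$$

Let $\Pr(N=n)=n^{-3}/s$ for $n>n_0$, where $s=\sum_{n>n_0}n^{-3}$. Then $1/(8n_0^2)\le s\le1/(2n_0^2)$, so $\mathbb EN\le8n_0$. Set
$$\hat F=T_{n_0}+sN^3(T_N-\bar T_{N-1}).$$
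Since $\mathbb E\bar T_n=\mathbb ET_n$, the mean of $\hat F$ telescopes to $\lim_n\mathbb ET_n=F(\mu)$. The bounds above give $|\hat F-F(\hat\mu_{n_0})|\le C\|F\|/n_0$. ∎

For a function $\tau$ on $\mathcal Z^r$, let $\tau^*(z)$ be its maximum over tuples that differ from $z$ in at most four coordinates. The next lemma shows that a statistic that is stable under such changes has a smooth mean, however large its extreme values are.

**Lemma 4.** For $z\in\mathcal Z^r$, let $f_z:\mathcal X\to\mathbb R$ satisfy $\|f_z\|_*\le\tau(z)$. Suppose that $\mathbb E_x(\tau^*)^6\le M$ for all $x$. Then
$$g(x)=\sum_zP_x^{\otimes r}(z)f_z(x)$$
has $\|g\|_*$ bounded by a constant depending only on $r$ and $M$.

*Proof.* Write $\mu^z=\mu_{z_1}\cdots\mu_{z_r}$. Fix $A\subseteq\mathcal Z^r$, let $A_i$ be its Hamming neighborhood of radius $i$, and put $\beta_i(\mu)=\sum_{z\in A_i}\mu^z$. A partial derivative of order $j$ fixes $j$ coordinates of the sample, in at most $r^j$ ways. Hence, on the simplex,
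$$0\le\partial^j\beta_i\le r^j\beta_{i+j}. \tag{9}$$

Suppose that $\beta_4(P_x)\le\eta^5$ for all $x$, where $0<\eta\le1$. Suppose also that each $f_z$ with $z\in A$ has an extension $F_z$ with $\|F_z\|\le L$. Fix a smooth $\chi$ equal to 1 on $(-\infty,5]$ and to 0 on $[6,\infty)$, and set
$$H=\sum_{i=0}^4\eta^{i-5}\beta_i,\qquad F_A(\mu)=\chi(H(\mu))\sum_{z\in A}\mu^zF_z(\mu).$$
Since $H(P_x)\le5$, the cutoff does not change the value at any $P_x$.

At points of the simplex with $H\le6$, we have $\beta_i\le6\eta^{5-i}$ for every $i\ge0$. For $i\ge5$ this follows from $\beta_i\le1$. By (9), at these points and for $j\le4$,
$$|\partial^jH|\le30r^j\eta^{-j},\qquad \Big|\partial^j\sum_{z\in A}\mu^zF_z\Big|\le C_rL\eta^{5-j},$$
where $C_r$ denotes constants depending only on $r$. Where $H>6$, the function $F_A$ vanishes locally. The chain and product rules now give $\|F_A\|\le C_rL\eta$.

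Apply this to $\{\tau\le1\}$ with $L=2$ and $\eta=1$. For $k\ge1$, apply it to $\{2^{k-1}<\tau\le2^k\}$ with $L=2^{k+1}$. The neighborhood $A_4$ of this set lies in $\{\tau^*>2^{k-1}\}$, so Markov's inequality allows
$$\eta=\min\{1,\ M^{1/5}2^{-6(k-1)/5}\}.$$
The resulting bounds are summable in $k$, and the sum of the functions $F_A$ extends $g$. ∎

#### 3) A stable unbiased estimate of the loss

**Lemma 5.** There are an absolute integer $m$ and functions $\hat h_z(y)$, $z\in\mathcal Z^m$, such that for all $x,y$,
$$\mathbb E_x\hat h_Z(y)=h_x(y),\qquad \mathbb E_xe^{24\xi_y}\le2. \tag{10}$$
Here $\xi_y(z)$, which also depends on $x$, is the maximum of $|\hat h_{\tilde z}(y)-h_x(y)|$ over tuples $\tilde z$ that differ from $z$ in at most four coordinates.

*Proof.* Fix $f=f_{k,y}$. By hypothesis there are functions $\phi_b:\mathcal Z\to[0,1]$ with $\mathbb E_x\phi_b=\sigma(f(x)-b)$. Choosing the one of least Euclidean norm makes $\phi_b$ measurable in $b$.

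Let $m=2n+1$. Given $z\in\mathcal Z^m$, toss independent coins with biases $\phi_b(z_i)$, and let $\Phi_b(z)$ be the probability that their majority is 1. Define
$$V(z)=\int_{\mathbb R}\big(\Phi_b(z)-\mathbf 1\{b<0\}\big)\,db.$$
Each symbol has positive probability under some $P_x$, so $\phi_b$ tends exponentially to 0 as $b\to\infty$ and to 1 as $b\to-\infty$. The integral therefore converges. With $M_{n+1}$ as in Lemma 2, we have $\mathbb E_x\Phi_b=\Pr(f(x)-M_{n+1}>b)$. Since $M_{n+1}$ is symmetric, $\mathbb E_xV=f(x)$.

Fix $x$, and call a coin wrong if it differs from $\mathbf 1\{b<f(x)\}$. Let $w_b(z)$ be the probability that at least $n-3$ coins are wrong, and put $e(z)=\int w_b(z)\,db$. A wrong majority after four changes requires $n-3$ wrong unchanged coins. Hence $|V(\tilde z)-f(x)|\le e(z)$ whenever $\tilde z$ differs from $z$ in at most four coordinates.

Among functions $0\le w\le1$ with a given integral, $\int w_be^{48|b-f(x)|}db$ is smallest for the indicator of an interval centered at $f(x)$. Consequently,
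$$e^{24e(z)}\le1+24\int w_b(z)\,e^{48|b-f(x)|}\,db.$$
Moreover $\mathbb E_xw_b=\gamma_n(|b-f(x)|)$, where
$$\gamma_n(u)=\Pr\big(\mathrm{Bin}(2n+1,\sigma(-u))\ge n-3\big).$$
For each $u>0$, $\gamma_n(u)\to0$ as $n\to\infty$. For $u\ge3$ and $n\ge3$,
$$\gamma_n(u)\le2^{2n+1}e^{-(n-3)u}\le2^7e^{-(n-3)u/2}.$$
By dominated convergence, an absolute choice of $n$ gives $\mathbb E_xe^{24e(Z)}\le2$.

Set $\hat h_z(y)=\sum_k\lambda_kV_{k,y}(z)$. It is unbiased, and $\xi_y\le\sum_k|\lambda_k|e_{k,y}$. Convexity of the exponential gives (10). ∎

No independence between different $k$ or $y$ has been assumed. By Hölder's inequality, for any $y_1,\dots,y_j$ with $j\le24$ and repetitions allowed,
$$\mathbb E_x\exp(\xi_{y_1}+\dots+\xi_{y_j})\le2^{j/24}. \tag{11}$$

#### 4) The approximate codec and its error

Define
$$K_z(y)=\frac{q(y)e^{\hat h_z(y)}}{\sum_vq(v)e^{\hat h_z(v)}},\qquad g_y(x)=\frac{\mathbb E_xK_Z(y)}{\pi_x(y)}.$$
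With $\epsilon_v=\hat h_z(v)-h_x(v)$, Jensen's inequality gives
$$\frac{K_z(y)}{\pi_x(y)}=\Big(\sum_w\pi_x(w)e^{\epsilon_w-\epsilon_y}\Big)^{-1}\le\sum_w\pi_x(w)e^{\epsilon_y-\epsilon_w}. \tag{12}$$
Take expectations and use (11), with Jensen's inequality once more for the lower bound. This yields
$$2^{-1/12}\le g_y(x)\le2^{1/12}. \tag{13}$$

We claim that
$$\|g_y\|_*\le C. \tag{14}$$
Fix $y$. For $v\in\mathcal Y$ put
$$U_v(z)=\hat h_z(v)-\hat h_z(y),\qquad u_v(x)=h_x(v)-h_x(y),\qquad \kappa_v(x)=\log\mathbb E_xe^{U_v}-u_v(x).$$
Let $U,U',U''$ be the values of $U_v$ on three independent blocks of length $m$. Differentiating $\log\mathbb E_xe^{sU}$ in $s$ and using $\mathbb E_xU=u_v(x)$ gives
$$\kappa_v(x)=\int_0^1\frac{\mathbb E_x\big[(U-U')e^{s(U-U'')}\big]}{\mathbb E_x\big[e^{s(U-U'')}\big]}\,ds.$$

The two statistics in brackets do not depend on $x$. After any four changes, both are bounded in absolute value by $\exp(2\zeta+\zeta'+\zeta'')$, where $\zeta,\zeta',\zeta''$ are the values of $\xi_v+\xi_y$ on the three blocks. By (11), this bound has sixth moment at most 4. Lemma 4, with constant functions $f_z$, therefore bounds the $\|\cdot\|_*$ norms of the numerator and the denominator, uniformly in $s$. The denominator is at least 1 by Jensen's inequality. It follows that $\|\kappa_v\|_*\le C$, and so $\|e^{-\kappa_v}\|_*\le C$.

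Next use the identities
$$\frac1{\pi_x(y)}=\sum_v\frac{q(v)}{q(y)}e^{u_v(x)},\qquad \frac{q(v)}{q(y)}K_z(y)=K_z(v)e^{-U_v(z)},\qquad e^{u_v(x)}=e^{-\kappa_v(x)}\mathbb E_xe^{U_v}.$$
They show that $g_y(x)=\mathbb E_xf_{Z,Z'}(x)$ for independent blocks $Z,Z'$, where
$$f_{z,z'}(x)=\sum_vK_z(v)\,e^{U_v(z')-U_v(z)}\,e^{-\kappa_v(x)}.$$
We have
$$\|f_{z,z'}\|_*\le\tau(z,z'):=C\sum_vK_z(v)e^{U_v(z')-U_v(z)}.$$
By (12), for every $x$,
$$\tau^*(z,z')\le C\sum_{v,w}\pi_x(v)\pi_x(w)\exp\big[(2\xi_v+\xi_w+\xi_y)(z)+(\xi_v+\xi_y)(z')\big].$$
The weights $\pi_x(v)\pi_x(w)$ sum to one, so Jensen's inequality and (11) give $\mathbb E_x(\tau^*)^6\le C$. Lemma 4 now proves (14).

#### 5) The exact decoder

Fix a smooth $\psi:\mathbb R\to[3/4,5/4]$ with $\psi(s)=1/s$ on $[2^{-1/12},2^{1/12}]$. Compose it with an extension of $g_y$ given by (14). By (13), we obtain a function $F_y$ with values in $[3/4,5/4]$ such that
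$$F_y(P_x)=1/g_y(x),\qquad \|F_y\|\le C.$$
Lemma 3, with a sufficiently large absolute $n_0$, gives unbiased estimates $\hat\rho_y\in[1/2,3/2]$ of $1/g_y(x)$. All of them are computed from the same $N$ samples.

Take two further independent blocks of length $m$, and let $K,K'$ be the corresponding distributions $K_z$. The decoder outputs $y$ with probability
$$D(y)=\tfrac12K(y)\Big(1+\hat\rho_y-\sum_vK'(v)\hat\rho_v\Big)+\tfrac12K'(y)\Big(1+\hat\rho_y-\sum_vK(v)\hat\rho_v\Big).$$
Both parentheses are nonnegative, and $\sum_yD(y)=1$ for every sample. Thus $D$ is a valid decoder.

By independence, $\mathbb E_x[K(y)\hat\rho_y]=\pi_x(y)$, and the same holds for $K'$. In particular, $\sum_vK'(v)\hat\rho_v$ has mean 1, and it is independent of $K$. The first term of $D(y)$ therefore has mean $\pi_x(y)/2$. By symmetry so does the second, and
$$\mathbb E_xD(y)=\pi_x(y)\qquad\text{for all }x,y.$$
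The decoder uses $N_1=2m+N$ copies. The law of $N_1$ is absolute and has finite mean, which completes the proof. ∎

### B. Proof of Theorem 2

**Upper bound.** Terms of $\ell$ that depend on $x$ alone cancel in (2). The channel therefore has a density $p(y|x)\propto e^{h_x(y)}$ with respect to $q$, where
$$h_x(y)=-\sum_k\lambda_k\psi_{k,y}(\langle w_{k,y},x\rangle).$$
The $x$-derivatives of $h$ of orders one to four are bounded uniformly in $(x,y)$. So the normalizer is finite everywhere if it is finite somewhere, and we may differentiate under integrals over $y$.

Fix $x,y$, and let $\partial_G$ denote the derivative in the random direction $G$. Put $\kappa=3^{1/4}t$. Since $t\ge1$,
$$\|\partial_G^jh\|_{L^{4/j}}\le t\,3^{j/4}\le\kappa^j,\qquad 1\le j\le4.$$
Define
$$\alpha_y(s)=e^{h_{x+sG}(y)-h_x(y)},\qquad \bar\alpha(s)=\int\alpha_v(s)\,\pi_x(dv),\qquad r(s)=\frac{\alpha_y(s)}{\bar\alpha(s)}=\frac{p(y|x+sG)}{p(y|x)}.$$
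By the chain rule and the inequalities of Hölder and Minkowski, the $j$th derivatives of $\alpha_y$ and $\bar\alpha$ at zero have $L^{4/j}$ norm at most $b_j\kappa^j$. Here $(b_1,\dots,b_4)=(1,2,5,15)$ are the Bell numbers. At zero,
$$r^{(j)}=\alpha_y^{(j)}-\sum_{i=1}^j\binom ji\bar\alpha^{(i)}r^{(j-i)}.$$
This gives the bounds $2\kappa$, $8\kappa^2$, $46\kappa^3$ and $350\kappa^4$ on $\|r^{(j)}(0)\|_{L^{4/j}}$ for $j=1,\dots,4$.

Let $\mathsf L$ be the Laplacian in $x$. Since $\mathsf L=\mathbb E\,\partial_G^2$ and $\mathsf L^2=\frac13\mathbb E\,\partial_G^4$, we obtain $|\mathsf Lp|\le14t^2p$ and $|\mathsf L^2p|\le350t^4p$. With $\varepsilon=1/(40t^2)$,
$$\tilde p:=(1-\varepsilon\mathsf L)^2p\ \ge\ \Big(1-\frac{28}{40}-\frac{350}{1600}\Big)p\ \ge\ 0.$$
Also $\int\tilde p(y|x)\,q(dy)=(1-\varepsilon\mathsf L)^21=1$. Thus $\tilde p(y|Z)\,q(dy)$ is a decoder.

Let $H_su(x)=\mathbb Eu(x+\sqrt{2s}\,G)$. If $u$ and its first two derivatives are bounded and continuous, integration by parts gives
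$$\int_0^\infty e^{-s}H_{\varepsilon s}(1-\varepsilon\mathsf L)u\,ds=u.$$
Apply this twice to $u(x)=\pi_x(A)$, for a Borel set $A\subseteq\mathcal Y$. Since $T$ is a sum of two independent unit exponentials,
$$\mathbb E\big[\big((1-\varepsilon\mathsf L)^2u\big)(x+\sqrt{2\varepsilon T}\,G)\big]=\pi_x(A).$$
Hence (5) reproduces $\pi$.

By [22], $J'(s)$ is half the minimum mean squared error of estimating $X$ from $\sqrt sX+G$. So $J$ is concave and $J'(s)\le d/(2s)$. As $\mathbb E[1/T]=1$,
$$I(X;Z)\le\mathbb EJ(20t^2/T)\le J(20t^2)\le J(t^2)+\tfrac d2\log20.$$

**Lower bounds.** Let $Z$ satisfy the weaker requirement in the theorem. Fix a unit vector $e$, and put
$$X_e=\langle e,X-\mathbb EX\rangle,\qquad v=\mathbb EX_e^2,\qquad \tilde X_e=\mathbb E[X_e|Z],\qquad Y=X_e+\frac{L}{2t},$$
where $L$ is an independent standard logistic variable. Then $\mathbb EY^2=v+\pi^2/(12t^2)\le v+t^{-2}$.

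For every $b$, the channel that outputs $e$ if $Y>b$ and $-e$ otherwise belongs to $\mathcal G_t(\{\Delta\})$. Let $A_b$ be the event that the corresponding decoder for $Z$ outputs $e$. The requirement says that
$$\Pr(A_b)=\Pr(Y>b),\qquad \mathbb E[\tilde X_e\mathbf 1_{A_b}]\ge\mathbb E[X_e\mathbf 1\{Y>b\}].$$
Let $(\tilde X',Y')$ be the increasing quantile coupling of the laws of $\tilde X_e$ and $Y$. An upper quantile set maximizes the partial mean among events of a given probability, so
$$\mathbb E[\tilde X'\mathbf 1\{Y'>b\}]\ge\mathbb E[X_e\mathbf 1\{Y>b\}].$$
Both $\tilde X'$ and $X_e$ are centered. Integrating over $b$ therefore gives $\mathbb E[\tilde X'Y']\ge\mathbb E[X_eY]=v$. By the Cauchy–Schwarz inequality, $\mathbb E\tilde X_e^2\ge v^2/(v+t^{-2})$. Equivalently,
$$\mathbb E(X_e-\tilde X_e)^2\le\frac{v}{1+t^2v}. \tag{15}$$

Apply (15) along an eigenbasis of $\Sigma$. Each error is at most $t^{-2}$, so the Gaussian maximum-entropy bound gives
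$$J(t^2)\le I(X;Z)+I(X;tX+G\mid Z)\le I(X;Z)+\tfrac d2\log2,$$
where $G$ is independent of $(X,Z)$. This proves (6).

If $X$ is Gaussian, then $J(s)=\frac12\log\det(I+s\Sigma)$. Applying the maximum-entropy bound to $X-\mathbb E[X|Z]$ on the range of $\Sigma$, with (15), gives $I(X;Z)\ge J(t^2)$. This proves (7). ∎

### C. Proof of Theorem 3

Let $\mathcal F_S$ consist of the losses $\sum_sp(s|x)a(s,y)$ with $0\le a\le1$. Each of its comparisons has the form $\sigma(f(x)-b)$, where $f(x)=\sum_sp(s|x)\alpha(s)$ and $|\alpha|\le1$.

Let the encoder draw a label $S'$ from $p(\cdot|X)$, at rate $I(X;S)$. From $S'$, a decoder can generate a random sign with mean $\alpha(S')$, and hence with conditional mean $f(x)$ given $X=x$.

Apply Lemma 3 to these signs, with $F(\mu)=\sigma(\mu_+-\mu_--b)$. For $b\ge0$ we have $\|F\|\le Ce^{-b}$, and $e^{-b}/4\le F\le3/4$ on the simplex. An absolute choice of $n_0$ therefore gives $\hat F\in[0,1]$, and outputting 1 with probability $\hat F$ reproduces the comparison. The case $b<0$ follows by exchanging the two outputs.

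Thus $R_{\rm cmp}(\mathcal F_S)\le C\,I(X;S)$, with an explicit encoder. By Lemma 2, an encoder of rate at most $CB^2I(X;S)$ reproduces the comparisons of $\lceil B\rceil\mathcal F_S$. By Theorem 2 and concavity of $J$, an encoder of rate at most $20J(t^2)$ reproduces those of $t\Delta$.

Run these two encoders independently given $X$. The pair reproduces the comparisons of
$$\mathcal F=\{t\Delta\}\cup\lceil B\rceil\mathcal F_S,$$
and its rate is at most the sum of the two rates. Every channel in the statement belongs to $\mathcal G_2(\mathcal F)$, so Theorem 1 gives (8). ∎
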